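# How Often the Filtered-Variate Distribution Estimate Misses the Next Observation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distribution estimate of Dickey, Garthwaite, and Bian (1989) is supported on the convex hull of $n$ data points in $R^k$, dilated about their mean by a factor $d>1$. We ask how probable it can be that a further observation falls outside this support. The supremum of this probability over all populations is determined for every $n$, $k$, and $d$, to within absolute constant factors. For fixed $k$ and $d$, its order is $1/n$ on the line, $(\log n)/n$ in the plane, and $n^{-2/k}$ when $k\ge3$. In each case a single population with a positive density attains this order along a subsequence of sample sizes. The upper bounds require only exchangeability. The proof also bounds, for $k\ge3$, the number of vertices needed to approximate a convex body about a prescribed interior point, with the best possible exponents of the accuracy and of the asymmetry.

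## 1. INTRODUCTION

The range of $n$ independent observations on a scalar variable misses a further observation with probability at most $2/(n+1)$, whatever the population. This is the simplest of the tolerance statements of Wilks (1941). It has no counterpart for the convex hull in higher dimensions, since a population spread continuously over a circle is missed with probability one. Work on the mass outside a sample hull has therefore depended on the population. For uniform distributions on convex bodies, see Efron (1965) and Bárány and Larman (1988). For general populations, in terms of their halfspace depth, see Hayakawa, Lyons, and Oberhauser (2023) and Pafis (2026). Dilated hulls of uniform samples were studied by Ripley and Rasson (1977), Baldin and Reiss (2016), and Naszódi (2019).

Dickey, Garthwaite, and Bian (1989), hereafter DGB, arrived at a dilated hull for a different reason. They estimate a population by the distribution of a Dirichlet-weighted average of the data, and they dilate the data about the sample mean to restore the sample variance. They also suggest predictive uses for such distributions. Now, a predictive distribution should seldom declare the next observation impossible. We ask whether the dilation secures this for every population, and at what rate. The question appears not to have been considered.

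One might expect the rate $1/n$ in each fixed dimension. Naszódi, Nazarov, and Ryabogin (2020), improving on Barvinok (2014), showed that for $0<\delta<1/2$ a convex body $K$ with center of mass at the origin satisfies $(1-\delta)K\subset P\subset K$ for a polytope $P$ with at most $C^k\delta^{-(k-1)/2}$ vertices. This suggests that only a bounded number of the data points matter. (For coarse approximation about the same center, see Huang and Rudelson 2026.) But the sample mean can lie very near the boundary of the sample hull, and this changes the rate.

We find that every fixed dilation gives a distribution-free guarantee, but that the best such guarantee has order $(\log n)/n$ in the plane and $n^{-2/k}$ in each fixed dimension $k\ge3$. The constants in our main theorem depend on none of the three parameters. It therefore also tells how fast the dilation may vanish, and how much data is needed as the dimension grows.

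Section 2 reduces the question to a counting problem, and Section 3 states the answer. The upper bound is proved in Sections 4 and 5, and the lower bound in Section 6. Section 7 gives the consequence for polytope approximation. The only deep result used is Milman's covering theorem, stated in Section 5.

## 2. A FIRST BOUND: COUNTING STRAY POINTS

For data $x_1,\dots,x_n$ in $R^k$ with mean $\bar x$, and for $d>1$, the filter points of DGB are
$$z_j=\bar x+d\,(x_j-\bar x),\qquad j=1,\dots,n. \tag{2.1}$$
Their estimate is the distribution of $\sum w_jz_j$, where $w$ is Dirichlet with common parameter $\beta>0$, and $d=(1+\beta_{tot})^{1/2}$ with $\beta_{tot}=n\beta$. Its support is the convex hull $\mathrm{CHull}(z_1,\dots,z_n)$.

Let $x_1,\dots,x_{n+1}$ be drawn independently from a population $\Pi$. Define the worst-case **miss probability**
$$M_k(n,d)=\sup_\Pi\,P\big[x_{n+1}\notin \mathrm{CHull}(z_1,\dots,z_n)\big]. \tag{2.2}$$
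The event here is an open subset of $R^{k(n+1)}$, so its probability is lower semicontinuous under weak convergence of $\Pi$. Convolving with a narrow normal distribution then shows that the supremum is unchanged if $\Pi$ must have a smooth positive density.

Throughout,
$$\delta=1-1/d,\qquad L=2+n/d. \tag{2.3}$$
Logarithms are natural. The letters $c$ and $C$ denote positive absolute constants, which may change from one occurrence to the next.

Among $n+1$ points, call $x_i$ a **stray** if it lies outside the dilated hull formed from the other $n$ points about their own mean. As in Efron (1965), exchangeability makes the probability in (2.2) equal to the expected number of strays divided by $n+1$. We shall bound the number $m$ of strays in an arbitrary configuration.

**Lemma 2.1** The point $x_i$ is a stray if and only if some affine function $h_i$ satisfies
$$h_i(x_i)=-1,\qquad h_i(x_j)\ge0\ \ (j\ne i),\qquad \sum_{j\ne i}h_i(x_j)<\frac n{d-1}. \tag{2.4}$$

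*Proof.* The minimum of an affine function $h$ over the dilated hull of the other points is
$$d\min_{j\ne i}h(x_j)-\frac{d-1}n\sum_{j\ne i}h(x_j).$$
Under (2.4) this exceeds $-1$, so $x_i$ is a stray. Conversely, for a stray there is an $h$ whose value at $x_i$ is strictly below this minimum. Add a constant so that $\min_{j\ne i}h(x_j)=0$. Then $h(x_i)<0$, and rescaling gives (2.4). ∎

**Theorem 2.1** We have $M_1(n,d)\le 2/(n+1)$, and for every $k$,
$$M_k(n,d)\le (k+1)\Big(\frac1{n+1}+\frac1{d-1}\Big). \tag{2.5}$$

*Proof.* On the line, only a strict minimum or maximum can be a stray. In general, the $m\times m$ matrix $(h_i(x_j))$ indexed by the strays has trace $-m$ and rank at most $k+1$. Its eigenvalues are bounded in modulus by its largest absolute row sum, which is less than $1+n/(d-1)$. Hence $m\le(k+1)[1+n/(d-1)]$. ∎

The bound (2.5) does not tend to zero for fixed $d$. To improve it we use a second normalization.

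**Lemma 2.2** Let the strays be $x_1,\dots,x_m$, with $m\ge1$, and put the origin at the mean of all $n+1$ points. There are linear functionals $u_1,\dots,u_m$ for which the numbers $a_{ij}=u_i(x_j)$ satisfy
$$a_{ii}=1,\qquad a_{ij}\le 1-\delta\ \ (j\ne i),\qquad \frac1m\sum_{j=1}^m(1-a_{ij})\le 2+\frac Lm. \tag{2.6}$$

*Proof.* Let $s$ be the sum in (2.4), and put $\gamma=1+h_i(0)=(n+s)/(n+1)$. Then $1/2\le\gamma<1/\delta$. The function $u_i=1-(1+h_i)/\gamma$ vanishes at the origin and has the first two properties. Since $s/(n+s)<1/d$,
$$\sum_{j\le m}(1-a_{ij})\le\frac{m+s}\gamma\le 2m+\frac{n+1}d\le 2m+L.\qquad∎$$

## 3. THE MISS PROBABILITY

Define $G_1=1$ and
$$G_2=1+\frac{\log(2+n\delta^{1/2}/d)}{\operatorname{arccosh}d},\qquad\quad G_k=\frac{L}{\delta^{(k-1)/k}\,(L^{2/k}-1)}\quad(k\ge3). \tag{3.1}$$

**Theorem 3.1** There are absolute constants $c,C>0$ such that, for all $k\ge1$, $n\ge1$, and $d>1$,
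$$c\,\min\{1,G_k/n\}\ \le\ M_k(n,d)\ \le\ C\,\min\{1,G_k/n\}. \tag{3.2}$$
No configuration of $n+1$ points has more than $CG_k$ strays, so the upper bound holds for all exchangeable observations.

The proof occupies Sections 4 to 6. We first read off what the theorem says about the choice of $\beta$.

**Corollary 3.1** (Fixed dimension.) Fix $k\ge2$, take $d=(1+\beta_{tot})^{1/2}$, and let $n\to\infty$.

(i) If $\beta_{tot}>0$ is fixed, $M_k$ has exact order $(\log n)/n$ for $k=2$, and $n^{-2/k}$ for $k\ge3$.

(ii) If $\beta>0$ is fixed, $M_k$ has exact order $n^{-1/2-1/k}$.

(iii) If $\beta_{tot}$ varies with $n$ and stays bounded, then $M_k\to0$ if and only if $n^{2/(k-1)}\beta_{tot}\to\infty$.

*Proof.* For bounded $\beta_{tot}$, the quantities $L$, $\delta$, and $\operatorname{arccosh}d$ have the orders $n$, $\beta_{tot}$, and $\beta_{tot}^{1/2}$. With $T=n\beta_{tot}^{(k-1)/2}$, the ratio $G_k/n$ then has order $T^{-1}\log(2+T)$ for $k=2$, and $T^{-2/k}$ for $k\ge3$. This gives (i) and (iii). In (ii), both $d$ and $L$ have order $n^{1/2}$, and $\delta\to1$. ∎

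DGB give $\beta=k/(n-1)$ as the threshold for poles in the density. In high dimensions this value gives a distribution-free guarantee only for very large samples.

**Corollary 3.2** (Growing dimension.) Let $k\to\infty$, $n=n(k)\ge2$, and $\beta=k/(n-1)$. Then $M_k\to0$ if and only if $(\log n)/k^{1/2}\to\infty$.

*Proof.* Here $d$ has order $k^{1/2}$. If $n<d$, then $G_k/n\ge c$. If $n\ge d$, then $G_k/n$ has order $1/[k^{1/2}(L^{2/k}-1)]$, which tends to zero exactly when $(\log L)/k^{1/2}\to\infty$. Finally, $\log L=\log n+O(\log k)$. ∎

## 4. CLUSTERS OF STRAY POINTS

Lemma 2.2 bounds the numbers $a_{ij}$ from below only on average. The next lemma turns a bound on averages into a uniform bound on a subset, at a cost only exponential in $k$.

**Lemma 4.1** Let $v_1,\dots,v_N\in R^k$ and $R>0$. Let $g_1,\dots,g_N$ be affine functions, nonnegative at all these points, with $N^{-1}\sum_jg_i(v_j)\le R$ for each $i$. For $0<\tau<1$ there is a set $J$ of at least $\frac12N(\tau/e)^k$ indices such that
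$$g_i(v_j)\le g_i(v_i)+\frac{2R\tau}{1-\tau},\qquad i,j\in J. \tag{4.1}$$

*Proof.* The statement is trivial if all the points coincide. Otherwise, by passing to their affine hull, we may assume that their convex hull $K$ is full-dimensional. Put the origin at their mean, which is interior to $K$.

As a function of the linear functional $f$, the integral $\int_Ke^{f(z)}dz$ tends to infinity with $|f|$, so it has a minimizer $f$. The probability distribution $\nu$ on $K$ with density proportional to $e^f$ then has mean zero. For $v\in K$ and a Borel set $A\subset K$, a change of variable gives
$$\nu\big((1-\tau)v+\tau A\big)=\tau^k\int_A e^{(1-\tau)[f(v)-f(z)]}\,d\nu(z). \tag{4.2}$$
With $A=K$, Jensen's inequality yields $1\ge\tau^ke^{(1-\tau)f(v)}$. This holds for every $\tau$, and letting $\tau\uparrow1$ shows that $f\le k$ on $K$. (This step is an inequality of Fradelizi 1997.)

Return to the given $\tau$. Put $K_i=\{z\in K:g_i(z)\le2R\}$ and $A_i=(1-\tau)v_i+\tau K_i$. Since $g_i\ge0$ on $K$ and $\int g_i\,d\nu=g_i(0)\le R$, we have $\nu(K_i)\ge1/2$. By (4.2), and by Jensen's inequality for the sum,
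$$\sum_i\nu(A_i)\ \ge\ \tfrac12(\tau/e)^k\sum_ie^{(1-\tau)f(v_i)}\ \ge\ \tfrac12N(\tau/e)^k.$$
Some point $y$ therefore belongs to at least this many of the sets $A_i$. Let $J$ index them. For $i,j\in J$, using first $y\in A_j$ and then $y\in A_i$,
$$(1-\tau)g_i(v_j)\le g_i(y)\le(1-\tau)g_i(v_i)+2R\tau.\qquad∎$$

Taking $g_i=1-u_i$ and $\tau=1/2$ gives the following.

**Corollary 4.1** In Lemma 2.2, there is a set of at least $\frac12m(2e)^{-k}$ strays within which $a_{ij}\ge-(4+2L/m)$.

This will suffice when $m$ is at most a constant multiple of $L$. For larger $m$ we apply Lemma 4.1 to averages of strays.

**Theorem 4.1** If $m\ge17L$, then $m\le CkL/\log L$.

*Proof.* Since $m\le n+1$, the hypothesis forces $d>2$, so the sums in (2.4) are at most $2L$. Put $q=\lceil16L\rceil\le 17L$ and $s=\lfloor m/q\rfloor\ge m/(34L)$. Form $s$ disjoint groups of $q$ strays. For each of the $q^s$ sets $S$ consisting of one index from each group, define
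$$v_S=\frac1s\sum_{j\in S}x_j,\qquad g_S=1+\sum_{i\in S}h_i.$$
By (2.4),
$$g_S(v_T)=1+\frac1s\sum_{i\in S}\sum_{j\in T}h_i(x_j)\ \ge\ 1-\frac{|S\cap T|}s\ \ge\ 0. \tag{4.3}$$

A uniformly random set of this kind contains a given index with probability at most $1/q$, and two given indices with probability at most $1/q^2$. So, for fixed $S$, the average of $g_S(v_T)$ over $T$ is at most $1+2L/q\le9/8$. In $g_S(v_S)$ the diagonal terms cancel the $1$, and the average over $S$ is at most $s^{-1}(sq)(2L)/q^2\le1/8$.

Thus at least half of the sets have $g_S(v_S)\le1/4$. Apply Lemma 4.1 to these sets, with $R=9/4$ and $\tau=1/19$. We obtain at least $\frac14q^s(19e)^{-k}$ sets among which $g_S(v_T)\le1/2$ always holds. By (4.3), any two of them agree in at least $s/2$ groups. At most $2^sq^{s/2}$ sets can agree to this extent with a given one. Hence
$$(q/4)^{s/2}\le4(19e)^k.$$
Since $q/4\ge L$, this gives $s\log L\le Ck$, and the result follows. ∎

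## 5. A PACKING PROPERTY: THE UPPER BOUND

We use the following theorem of Milman (1986); see also Pisier (1989, Chapter 7).

*Every origin-symmetric convex body in $R^r$ has an invertible linear image $B$ such that $B$ and its polar $B^\circ$ can each be covered by $C^r$ Euclidean unit balls.*

The next lemma combines this with the device of adding a point to its normal vector, due to Minty (1962) and Bronshtein and Ivanov (1975).

**Lemma 5.1** Let $(D_{ij})$ be an $N\times N$ matrix with $|D_{ij}|\le16$, whose centered form $(D_{ij}-D_{i1}-D_{1j}+D_{11})$ has rank at most $r$. Suppose that, for some $0<\gamma\le1$,
$$D_{ii}+D_{jj}-D_{ij}-D_{ji}\ge\gamma,\qquad i\ne j. \tag{5.1}$$
Then $N\le(C/\gamma)^{r/2}$.

*Proof.* Centering leaves (5.1) unchanged. We may assume that the rank is exactly $r$, and that $r\ge1$, since rank zero forces $N=1$. Write the centered entries as $64\langle\eta_i,\xi_j\rangle$, with the $\xi_j$ spanning $R^r$. If $B$ is the convex hull of the $\pm\xi_j$, then each $\eta_i$ lies in $B^\circ$.

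Apply Milman's linear map to the $\xi_j$, and its inverse transpose to the $\eta_i$. The indices then fall into at most $C^{2r}$ classes, in each of which the points $\xi_i+\eta_i$ lie in a ball of radius $2$. Also
$$|(\xi_i+\eta_i)-(\xi_j+\eta_j)|^2\ \ge\ 4\langle\eta_i-\eta_j,\xi_i-\xi_j\rangle\ \ge\ \gamma/16.$$
By comparison of volumes, a class has at most $(1+16\gamma^{-1/2})^r$ members. ∎

Applied directly to a matrix $(a_{ij})$ of rank $k$ with entries bounded by $R$, the lemma would give $(CR/\delta)^{k/2}$. The correct exponents come from removing two dimensions, by rescaling the rows and the columns.

**Theorem 5.1** Let $k\ge3$, $R\ge1$, and $0<\delta<1$. Suppose that points $x_1,\dots,x_N\in R^k$ and linear functionals $u_1,\dots,u_N$ give numbers $a_{ij}=u_i(x_j)$ with
$$a_{ii}=1,\qquad -R\le a_{ij}\le1,\qquad \min(a_{ij},a_{ji})\le1-\delta\ \ (i\ne j).$$
Then
$$N\le C^k\,\delta^{-(k-1)/2}R^{(k-2)/2}. \tag{5.2}$$

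*Proof.* Intersect $\{x:|u_i(x)|\le R\text{ for all }i\}$ with a large Euclidean ball about the origin, and take the result as the unit ball of a norm. Then $\|x_i\|\le1$, and $\|u_i\|\le R$ in the dual norm. For integers $s,t\ge0$, consider the class of indices with
$$2^{-s-1}<\|x_i\|\le2^{-s},\qquad 2^{-t-1}R<\|u_i\|\le2^{-t}R.$$
Put $\varepsilon=2^{s+t}/R$. The class is empty unless $\varepsilon\le1$, because $u_i(x_i)=1$. We show that it has at most
$$C^k\delta^{-(k-1)/2}\varepsilon^{-(k-2)/2} \tag{5.3}$$
members. Since $k\ge3$, summing over $s$ and $t$ then gives (5.2).

Multiply the points of the class by $2^s$ and its functionals by $2^t/R$. Their norms now lie in $(1/2,1]$, and $u_i(x_j)=\varepsilon a_{ij}$. The unit ball of any $k$-dimensional norm is covered by $65^k$ balls of radius $1/32$. So we may split the class into at most $65^{2k}$ groups, within which $\|x_i-x_j\|\le1/16$ and $\|u_i-u_j\|\le1/16$. It suffices to prove (5.3) for one group.

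Label one of its indices $1$. Choose a functional $f$ and a vector $y_0$, both of norm one, with $f(x_1)=\|x_1\|$ and $u_1(y_0)=\|u_1\|$. Throughout the group, $f(x_j)$ and $u_i(y_0)$ lie in $[1/4,1]$.

(i) Suppose $\varepsilon>1/16$. Put $p_i=1/u_i(y_0)\in[1,4]$ and $D_{ij}=p_iu_i(x_j)$. The functionals $p_iu_i-p_1u_1$ vanish at $y_0$, so the centered form of $D$ has rank at most $k-1$. The left side of (5.1) equals
$$\varepsilon[p_i(1-a_{ij})+p_j(1-a_{ji})]\ge\delta/16.$$
Lemma 5.1 bounds the size of the group by $(C/\delta)^{(k-1)/2}$, which gives (5.3).

(ii) Suppose $\varepsilon\le1/16$. Put $y=y_0-f(y_0)x_1/\|x_1\|$. Then $f(y)=0$, $\|y\|\le2$, and $u_1(y)\ge\frac12-2\varepsilon\ge\frac38$. Hence $1/4\le u_i(y)\le2$ throughout the group. Define
$$p_i=1/u_i(y)\in[\tfrac12,4],\qquad q_j=1/f(x_j)\in[1,4],\qquad D_{ij}=p_iq_j\,u_i(x_j).$$
Then $|D_{ij}|\le16$, and the centered entries are $(p_iu_i-p_1u_1)(q_jx_j-q_1x_1)$. The vectors here lie in the kernel of $f$, and the functionals vanish at the nonzero vector $y$ of that kernel. So the centered form has rank at most $k-2$.

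The left side of (5.1) equals
$$\varepsilon\big[(p_i-p_j)(q_i-q_j)+(1-a_{ij})p_iq_j+(1-a_{ji})p_jq_i\big],$$
and the last two terms in the bracket add up to at least $\delta/2$. Split the group into at most $8\delta^{-1/2}$ parts, in each of which $p_i-q_i$ varies by at most $\delta^{1/2}$. Within a part,
$$(p_i-p_j)(q_i-q_j)\ \ge\ -\tfrac14\big[(p_i-q_i)-(p_j-q_j)\big]^2\ \ge\ -\delta/4.$$
The rank bound holds for centering at any index of the group. Thus Lemma 5.1 applies to each part, with $r=k-2$ and $\gamma=\varepsilon\delta/4$, and (5.3) follows. ∎

In the plane, the same rescaling leaves a centered form of rank zero, and so an exact identity.

**Theorem 5.2** Let $k=2$, $R\ge1$, and $d>1$. If $a_{ij}=u_i(x_j)$ satisfies $a_{ii}=1$ and $-R\le a_{ij}\le1/d$ for $i\ne j$, then
$$N\le12\Big(1+\frac{\log4R}{\operatorname{arccosh}d}\Big). \tag{5.4}$$

*Proof.* No two of the points lie on one ray from the origin, so $N\le2$ unless they span the plane. In that case take as coordinate basis two of the points whose determinant is largest in modulus. By Cramer's rule, every $x_i$ has coordinates in $[-1,1]$. The coordinates of $u_i$ are among the $a_{ij}$. So the Euclidean lengths satisfy $|x_i|\le\sqrt2$, $|u_i|\le\sqrt2R$, and $|u_i||x_i|\ge1$. Therefore $1/2\le|u_i|/|x_i|\le2R^2$.

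Consider three orthonormal frames, at angles of $0$, $60$, and $120$ degrees. In a given frame write $u_i=(u_{i1},u_{i2})$ and $x_i=(x_{i1},x_{i2})$. Each of the conditions $|u_{i1}|\ge|u_i|/2$ and $|x_{i2}|\ge|x_i|/2$ fails in at most one frame. Classify the indices by a frame in which both hold, and by the signs of $u_{i1}$ and $x_{i2}$. This gives twelve classes.

Within a class,
$$\frac{a_{ij}}{u_{i1}x_{j2}}=\frac{x_{j1}}{x_{j2}}+\frac{u_{i2}}{u_{i1}}$$
is a function of $j$ plus a function of $i$. With $p_i=1/|u_{i1}|$ and $q_i=1/|x_{i2}|$, it follows that for $i\ne j$,
$$p_iq_i+p_jq_j=a_{ij}p_iq_j+a_{ji}p_jq_i\le(p_iq_j+p_jq_i)/d.$$
Divide by $2(p_iq_ip_jq_j)^{1/2}$, which leaves the left side at least $1$. We get $\cosh(\theta_i-\theta_j)\ge d$, where $\theta_i=\frac12\log(q_i/p_i)$. Since $1/4\le q_i/p_i\le4R^2$, the $\theta_i$ lie in an interval of length $\log4R$. They are at least $\operatorname{arccosh}d$ apart, which proves (5.4). ∎

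*Proof of the upper bound in Theorem 3.1.* We show that $m\le CG_k$. For $k=1$ we have seen that $m\le2$. Assume $m\ge1$, and put $R=4+2L/m$.

Let $k\ge3$ and $m<17L$, so that $R\le70L/m$. Corollary 4.1 and Theorem 5.1 give
$$m\le C^k\delta^{-(k-1)/2}(L/m)^{(k-2)/2}.$$
Collect the powers of $m$ and raise to the power $2/k$. The factor $C^k$ becomes an absolute constant, and
$$m\le C\delta^{-(k-1)/k}L^{1-2/k}\le CG_k.$$

Let $k\ge3$ and $m\ge17L$. Theorem 4.1 implies $\log L\le Ck$, and hence $L^{2/k}-1\le C(\log L)/k$. The same theorem then gives $m\le CkL/\log L\le CG_k$.

Finally, let $k=2$. For $d\le2$ we have $\operatorname{arccosh}d\le[2(d-1)]^{1/2}\le2\delta^{1/2}$, and for $d\ge2$ we have $\delta\ge1/2$. So $\delta^{-1/2}\le CG_2$ always, and we may assume $m>\delta^{-1/2}$. Then $R\le8+2n\delta^{1/2}/d$, and Corollary 4.1 and Theorem 5.2 give $m\le CG_2$. ∎

## 6. LEAST FAVORABLE POPULATIONS

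Our populations put at least half of their mass at the origin, and the rest on rare points. In three or more dimensions, the origin is a conical point of the convex hull. Put
$$b=\frac1{8(d-1)}.$$
Call points $v_1,\dots,v_m$ a **rare system** if, for each $i$, some affine function $h_i$ satisfies
$$h_i(v_i)=-1,\qquad 0\le h_i(0)\le b,\qquad h_i(v_j)\ge0\ \ (j\ne i),\qquad\sum_{j\ne i}\big(h_i(v_j)-b\big)_+\le2nb. \tag{6.1}$$
Every subset of a rare system is again a rare system.

**Lemma 6.1** Give mass $1/(2n)$ to each point of a rare system of size $m\le n$, and the remaining mass to the origin. This population has miss probability at least $m/(8n)$. Hence a rare system of any size $m$ in $R^k$ shows that $M_k(n,d)\ge\frac18\min\{1,m/n\}$.

*Proof.* The population mean of $(h_i)_+$ is at most $2b=1/[4(d-1)]$. By Markov's inequality, its sum over a sample of size $n$ reaches $n/(d-1)$ with probability at most $1/4$. The sample contains $v_i$ with probability at most $1/2$. If neither event occurs, $v_i$ is outside the dilated hull, by Lemma 2.1. So each $v_i$ contributes at least $1/(8n)$ to the miss probability. ∎

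Let $H=\lceil(b/8)^{1/2}\rceil$. Treating $H=1$ and $H\ge2$ separately, and using $1/\delta=1+8b$, we have
$$4H(H-1)\le b,\qquad H^2\ge\frac1{65\,\delta}. \tag{6.2}$$

**Lemma 6.2** For $3\le r\le k$, the space $R^k$ contains a rare system of size at least
$$c\,\lfloor k/r\rfloor\,\delta^{-(r-1)/r}L^{1-2/r}.$$

*Proof.* Suppose first that $r=k$. Define $\rho>0$ by $\rho^r=nb/(4H)$. In the ball of radius $\rho$ in $R^{r-2}$, take a maximal set of points $\zeta$ at mutual distances at least $1$. By comparison of volumes it has at least $\rho^{r-2}$ members. From the points
$$v(t,\zeta)=\big(t,\ t\zeta,\ t|\zeta|^2/H+t^2\big),\qquad t=H,H+1,\dots,2H-1,$$
keep $m=\lceil H\rho^{r-2}\rceil$. For $v_i=v(t_i,\zeta_i)$, expanding the squares shows that there is an affine function $h_i$ with
$$h_i\big(v(t,\zeta)\big)=(t/H)\,|\zeta-\zeta_i|^2+(t-t_i)^2-1$$
for all $t$ and $\zeta$. Its value at $v_i$ is $-1$. Its value at the origin is $t_i^2-1$, which lies in $[0,b]$ by (6.2). Its values at the other kept points lie in $[0,8\rho^2+b]$. The sum in (6.1) is therefore at most $8\rho^2(m-1)\le8H\rho^r=2nb$, and the system is rare.

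Since $nb=n/(8d\delta)$, (6.2) gives
$$m\ \ge\ H^{2/r}(nb/4)^{1-2/r}\ \ge\ c\,\delta^{-(r-1)/r}(n/d)^{1-2/r}.$$
If $n/d\ge1/2$, then $n/d\ge L/5$, and the claim follows. Otherwise $\delta>1/2$ and $L<3$, and $m\ge1$ suffices.

For general $k$, put copies of this system in $\lfloor k/r\rfloor$ orthogonal coordinate subspaces. Compose each $h_i$ with the projection onto its own subspace. On the other copies it takes the value $h_i(0)$, so (6.1) still holds. ∎

*Proof of the lower bound in Theorem 3.1.* By Lemma 6.1, it suffices to find a rare system of size at least $c\min\{n,G_k\}$. For $k=1$, take the single point $v_1=1$, with $h_1(x)=-x$.

Let $k\ge3$. If $k\le5\log L$, then $L^{2/k}-1\ge cL^{2/k}$, and Lemma 6.2 with $r=k$ gives a system of size at least $cG_k$. If $k>5\log L$, take $r=\lfloor5\log L\rfloor$. Then $r\ge3$ and $L^{2/r}\le e^{2/3}$, so the system has size at least $ckL/\log L$. For $d\ge2$ this is at least $cG_k$, because $L^{2/k}-1\ge2(\log L)/k$. For $d<2$ it is at least $cn$, because $L>n/2$.

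Let $k=2$, and put $T=n\delta^{1/2}/d$. We use points $(t,t^2)$ of a parabola, on which every quadratic in $t$ is the restriction of an affine function.

The values $t=H,\dots,2H-1$, with $h_i=(t-t_i)^2-1$, form a rare system of size $H$, by (6.2). This suffices when $T<8$. For then $G_2\le C$ if $d\ge2$, and $H\ge c\delta^{-1/2}\ge cn$ if $d<2$.

When $T\ge8$, define $q>1$ by $(1-1/q)^{-2}=1+b$, and take
$$t_j=q^j\ \ (j=1,\dots,m),\qquad h_i=(1+b)(t/t_i-1)^2-1,\qquad m=1+\Big\lfloor\frac{\log(T/4)}{2\log q}\Big\rfloor.$$
For $0\le t\le t_i/q$, the value of $h_i$ lies in $[0,b]$. At $t_{i+l}$, $l\ge1$, it lies in $[0,(1+b)q^{2l}]$. Since $1+b\le1/\delta$, the sum in (6.1) is at most
$$\frac{(1+b)\,q^{2(m-1)}}{1-q^{-2}}\ \le\ (1+b)^{3/2}\,\frac T4\ \le\ \frac n{4d\delta}=2nb.$$
So the system is rare. The ratio $(\log q)/\operatorname{arccosh}d$ is continuous in $d$, with limits $2$ as $d\downarrow1$ and $1$ as $d\uparrow\infty$. It is therefore bounded, and $m\ge cG_2$. ∎

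These populations change with $n$, but they can be combined into one.

**Theorem 6.1** (A single population.) Fix $k$ and a sequence $d_n>1$ with $M_k(n,d_n)\to0$. There is a population with an everywhere positive density whose miss probability is at least $cM_k(n,d_n)$ for infinitely many $n$.

*Proof.* For each $n$, Lemma 6.1 gives a population $\Pi_n$ with mass $1-\pi_n$ at the origin and mass $\pi_n$ distributed according to some $\Lambda_n$. Its miss probability is at least $\pi_n/4$. By the preceding proof and Theorem 3.1, we may arrange that $cM_k\le\pi_n\le4M_k$, so $\pi_n\to0$. By lower semicontinuity we may smooth $\Lambda_n$ to have a density, keeping the miss probability above $\pi_n/5$.

Choose $n_1<n_2<\cdots$ so that
$$\sum_l\pi_{n_l}\le\tfrac12,\qquad (n_l+1)\sum_{j>l}\pi_{n_j}\le\pi_{n_l}/10\quad\text{for every }l.$$
Let $\Pi$ give weight $\pi_{n_l}$ to $\Lambda_{n_l}$ magnified by a factor $S_l$, for each $l$, and the remaining weight to the standard normal distribution. Let $\Pi^{(l)}$ be obtained from $\Pi$ by moving the components with index $j>l$ to the origin.

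As $S_l\to\infty$ with the earlier factors fixed, $\Pi^{(l)}$ rescaled by $1/S_l$ converges weakly to $\Pi_{n_l}$. Miss probabilities are scale invariant. So the factors can be chosen in turn to make the miss probability of $\Pi^{(l)}$, at sample size $n_l$, exceed $\pi_{n_l}/5$. Samples of size $n_l+1$ from $\Pi$ and $\Pi^{(l)}$ can be coupled to differ with probability at most $\pi_{n_l}/10$. The miss probability of $\Pi$ is thus at least $\pi_{n_l}/10$. ∎

## 7. INTERPRETATION AS POLYTOPE APPROXIMATION ABOUT A PRESCRIBED POINT

The asymmetry of a convex body $K$ about an interior origin is the least $R$ with $-K\subset RK$. Barvinok (2014) bounded, in terms of $R$, the number of vertices needed for $(1-\delta)K\subset P\subset K$. In fixed dimension his bound has order $(R/\delta)^{k/2}$, apart from logarithmic factors. The theorem of Bronshtein and Ivanov (1975), applied after an affine normalization, gives order $(R/\delta)^{(k-1)/2}$. Theorem 5.1 supplies the correct order.

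**Theorem 7.1** Let $k\ge3$ and $0<\delta<1$. Let $K\subset R^k$ be a convex body with the origin in its interior and $-K\subset RK$. There is a polytope $P$ with $(1-\delta)K\subset P\subset K$ having at most
$$C^k\,\delta^{-(k-1)/2}R^{(k-2)/2} \tag{7.1}$$
vertices. For $R\ge120$ and $\delta\le1/28$, some such body requires at least $c^k\delta^{-(k-1)/2}R^{(k-2)/2}$ vertices.

*Proof.* Suppose $x_1,\dots,x_{i-1}\in K$ have been chosen, and their hull does not contain $(1-\delta)K$. By separation there is a linear functional $u_i$ with $\max_Ku_i=1$ and $u_i(x_j)<1-\delta$ for all $j<i$. Choose $x_i\in K$ with $u_i(x_i)=1$. Every $u_i$ takes values in $[-R,1]$ on $K$. So Theorem 5.1 applies, and the process stops within (7.1) steps.

For the converse put $\varepsilon=120/R$, and let $K_0$ be the closure of the convex set
$$\{(t,\xi,s)\in R\times R^{k-2}\times R:\ 0<t\le2,\ \ |\xi|^2/t+\varepsilon t^2\le s\le4t\}.$$
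It has diameter less than $12$. It contains $0$ and the ball of radius $1/10$ about $(1,0,2)$, and hence the ball of radius $\varepsilon/10$ about $o=\varepsilon(1,0,2)$. So $K=K_0-o$ satisfies $-K\subset RK$.

For $1\le t_0\le2$ and $|\zeta|\le1$, consider the affine function
$$g=s-2\langle\zeta,\xi\rangle+t|\zeta|^2-2\varepsilon t_0t+\varepsilon t_0^2.$$
On $K_0$ it is at least $t|\xi/t-\zeta|^2+\varepsilon(t-t_0)^2$, where the first term is read as zero at $t=0$. It vanishes at the point $(t_0,\,t_0\zeta,\,t_0|\zeta|^2+\varepsilon t_0^2)$ of $K_0$, and $g(o)\le7\varepsilon$.

If $P$ approximates $K$ as required, then $P+o$ must have a vertex with $g\le7\delta\varepsilon$. At that vertex, $|t-t_0|\le(7\delta)^{1/2}\le1/2$, and consequently $|\xi/t-\zeta|\le(14\delta\varepsilon)^{1/2}$. This holds for every $(t_0,\zeta)$. Comparing volumes, the number of vertices is at least $(28\delta)^{-1/2}(14\delta\varepsilon)^{-(k-2)/2}$. ∎

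## 8. DISCUSSION

The dilation that restores the sample variance also makes the support of the estimate a distribution-free tolerance region. It can even be allowed to vanish. By Corollary 3.1, in fixed dimension $k\ge2$ the worst-case miss probability still tends to zero when $\beta_{tot}\to0$ more slowly than $n^{-2/(k-1)}$.

Our lower bounds use only the filter points. They apply to every distribution of weights on the probability simplex, including all those with the mean-structured variance of DGB. They do not apply to the variants in Section 10 of that paper whose support is the whole space.

The results concern the worst case, and a well-behaved population may be missed much less often. We have not evaluated the constants in Theorem 3.1, and for $k\ge3$ the upper one depends on Milman's theorem. For numerical guarantees, (2.5) is explicit, as is the planar bound obtained from Corollary 4.1 and (5.4). Whether $n^{2/k}M_k(n,d)$ converges, for fixed $d$ and $k\ge3$, remains open.
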